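\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Global Convergence and Failure of Simple Gradient Penalty\\
$\mu$-Wasserstein GAN without Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient penalties make GAN training locally stable when the generator can reproduce the data, and in that case many penalty measures work equally well. We classify the penalty measures that still work when it cannot. For arbitrary data and discriminators that are linear in their parameters, the simple gradient penalty $\mu$-WGAN converges globally for every model, under a large enough penalty weight, if and only if the penalty points are sampled independently of the generator and have full support. For every other sampling rule, some model has no equilibrium for any hyperparameters. For smooth data, rules that use the generator fail even with a perfect discriminator and an arbitrarily small modeling error, and they can make an almost exact equilibrium unstable and a worse one stable. Finally, we prove that the adversarial objectives of StyleGAN2 and R3GAN minimize no divergence. With an optimal discriminator and a suitable generator, they carry any smooth positive density other than the data to any other, and they reproduce any prescribed smooth dynamic system.
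\end{abstract}

\section{Introduction}
Generative adversarial networks (GANs) \cite{GAN} are usually explained as minimizing a divergence that the discriminator estimates. The Wasserstein GAN (WGAN) \cite{WGAN} was designed on this principle, and it is trained with a penalty on the discriminator's gradient \cite{WGANGP}. Zero-centered penalties \cite{ROTH,MGN} are now standard. StyleGAN2 \cite{SG2} applies one on real samples ($R_1$), and R3GAN \cite{R3GAN} adds one on generated samples ($R_2$).

The justification for these penalties is local. Following the dynamic system approach of \cite{NK}, Mescheder et al.\ \cite{MGN} proved local convergence for $R_1$ and $R_2$, and Huang et al.\ \cite{R3GAN} did so for the relativistic loss. Kim, Park and Hwang \cite{KPH} treated the simple gradient penalty $\mu$-WGAN (SGP $\mu$-WGAN) for a broad class of penalty measures $\mu$. All of these theorems concern an equilibrium at which the discriminator cannot tell the two distributions apart. A finite generator rarely achieves this, and stability in the non-realizable case was left open in \cite{KPH}.

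Less is known about that case. Nash equilibria may fail to exist \cite{FO}, but training can converge to stationary points that are not Nash. Zero-sum games that are strongly concave for the maximizer converge under a separation of time scales \cite{LJJ,FR}. However, the game is no longer zero-sum when the penalty depends on generated samples and the generator does not differentiate it. The two time-scale theorem of \cite{TTUR} covers such games, but it assumes that a stable equilibrium exists. Non-convergence and hardness are also known for other specially designed games \cite{LET,LEI}.

The closest earlier observation is by Seward et al.\ \cite{FOGAN}, who showed that the WGAN-GP update need not be parallel to the gradient of the penalized objective. Fedus et al.\ \cite{FEDUS} argued from experiments that training need not decrease a divergence at every step. Neither result decides whether some other quantity decreases, whether equilibria exist, or which penalty measures are safe.

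We answer these questions. Our contributions are the following.
\begin{itemize}
\item We give a necessary and sufficient condition on the sampling rule for the SGP $\mu$-WGAN to converge without realizability (Theorem~\ref{main}). The data are arbitrary and may be singular. Sufficiency is a two time-scale argument in the spirit of \cite{LJJ}, with a sharp threshold. Necessity is the main new point. For data on a lower dimensional set, none of the five penalty measures tested in \cite{KPH} meets the condition.
\item We show that the failure is not caused by a weak discriminator or by a poor generator (Theorem~\ref{rich}). The key is a rigidity result: for smooth data, the generator's update satisfies the Frobenius integrability condition only if the rule ignores the generator.
\item We show that the logistic and relativistic objectives used in practice can produce arbitrary dynamics, even with an optimal discriminator (Theorem~\ref{losses}). We also show that finding an equilibrium of the SGP $\mu$-WGAN can take exponentially many queries (Lemma~\ref{hard}).
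\end{itemize}

\section{Preliminaries}
We first describe how penalty measures are sampled, and then write training as a dynamic system.

\subsection{Notations and Penalty Rules}
The data distribution $p_d$ is a fixed probability measure on $\R^d$. The generator $G(z;\theta)$ maps a latent variable $z$ to a sample with law $p_\theta$, and $D(x;\psi)$ is the discriminator. We write $\T=\R/2\pi\mathbb Z$ and $\ip{u}{h}=\int h\,du$, and we identify measures with their densities.

\begin{definition}
A penalty rule is a weakly continuous map $x\mapsto\kappa(x)$ from $\R^d$ to the probability measures on $\R^d$. It may depend on $p_d$ in any way. For a finite signed measure $u$, set
\[
Tu=\int\kappa(x)\,u(dx),\qquad Q_u(f,h)=\int\nabla f\cdot\nabla h\;d(Tu).
\]
The penalty measure of the rule is $\mu_\theta=Tp_\theta$.
\end{definition}

Thus one draws $x_g\sim p_\theta$ and forms a penalty point from $x_g$, the data, and extra randomness. For example, $\kappa(x)=(1-c)p_d+c\delta_x$ gives
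\begin{equation}\label{mix}
\mu_\theta=(1-c)p_d+c\,p_\theta ,\qquad 0\le c\le1 .
\end{equation}
The values $c=0$, $1$ and $\frac12$ correspond to $R_1$, $R_2$ and $R_1+R_2$. More rules appear in Section~\ref{examples}.

\subsection{Training as a Dynamic System}
In the SGP $\mu$-WGAN, the discriminator increases
\[
J_{p_\theta}(D)=\ip{p_d-p_\theta}{D}-\frac\rho2\,\E_{\mu_\theta}\norm{\nabla_xD}^2
\]
and the generator increases $\E_{p_\theta}[D]$. With penalty weight $\rho>0$ and learning rate ratio $\tau>0$, simultaneous training is
\begin{equation}\label{ode}
\dot\psi=\tau\nabla_\psi J_{p_\theta}(D(\cdot;\psi)),\qquad
\dot\theta=\nabla_\theta\E_{p_\theta}[D(\cdot;\psi)] .
\end{equation}

An \emph{equilibrium} is any zero of the right-hand side. It need not be stable or Nash. If there is none, then no method whose limits are zeros of the two gradients can converge. This includes simultaneous and alternating gradient descent with any constant step sizes.

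The \emph{best-response system} is the equation for $\theta$ with $D$ replaced, after differentiation, by the maximizer of $J_{p_\theta}$.

\section{Toy Examples}
The first example plays the role that the Dirac GAN of \cite{MGN} plays in the realizable case. Proofs for this section are in Appendix A.

\begin{definition}[Shift GAN]
Let $p_d=U(0,2\pi)$, $D(x;\psi)=\psi_1\cos x+\psi_2\sin x$, and $G(z;\theta)=z+\theta$ with $z\sim\frac23\delta_0+\frac13\delta_{\pi/2}$. The penalty measure is \eqref{mix}.
\end{definition}

\begin{lemma}\label{shift}
The best-response system of the Shift GAN is
\[
\dot\theta=\frac{8c}{3\rho(9-c^2)} .
\]
Hence for $c>0$ there is no equilibrium, whatever $\rho$ and $\tau$ are. For $c=0$ and $\tau\rho^2<20/9$, system \eqref{ode} has a solution with $\theta(t)=\omega t$ and $\omega\ne0$.
\end{lemma}

The same failure occurs for Gaussian data, a fully trained affine generator, and discriminators of arbitrarily high degree.

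\begin{lemma}\label{affine}
Let $p_d=\mathcal N(0,I_2)$ and $\mu_\theta=p_\theta$. Let $D$ range over all polynomials of degree at most $N$, where $N\ge6$, and let $G(z;A,b)=Az+b$ with $(A,b)\in\R^{2\times2}\times\R^2$. There is a bounded function $h$ such that, for every small $\epsilon>0$, the system with latent density $(1+\epsilon h)p_d$ has no equilibrium for any $\rho,\tau$.
\end{lemma}

When equilibria do exist, they can be intractable. Given a Lipschitz map $B:[0,1]^k\to[0,1]^k$, put $v(\theta)=B(\theta)-\theta$. Take $p_d$ uniform on $[0,2\pi]^k$ and $D=\sum_j(\psi_{j1}\cos x_j+\psi_{j2}\sin x_j)$. For $\theta\in[0,1]^k$, let $p_\theta$ have independent coordinates with densities
\[
\tfrac1{2\pi}\left[1+\tfrac12\cos(x_j-\theta_j)-\tfrac14v_j(\theta)\sin2(x_j-\theta_j)\right].
\]

\begin{lemma}\label{hard}
Fix $\rho,\tau$ and the penalty measure \eqref{mix} with $c>0$. The equilibria of this model correspond exactly to the fixed points of $B$. There are constants $L,\epsilon>0$, independent of $k$, with the following property. A deterministic algorithm that finds a point with $\|(\dot\psi,\dot\theta)\|_\infty\le\epsilon$ for every $B$ that is $L$-Lipschitz in the maximum norm needs $2^{\Omega(k)}$ queries, even if a query at $\theta$ reveals all of $p_\theta$.
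\end{lemma}

\section{Main Convergence Theorem}
We state the assumptions, the classification, and two theorems that describe how training fails. Complete proofs are in Appendices B--E.

\subsection{Assumptions}
The first assumption fixes the class of models. Compactness of the parameter space excludes the trivial failure in which the best parameter lies at infinity. Nothing is assumed about how well $p_\theta$ fits $p_d$.

\begin{Assumption}\label{A1}
The discriminator is $D(x;\psi)=\psi^T\phi(x)$. The features $\phi_1,\dots,\phi_n$ are smooth and bounded with bounded derivatives, and they are linearly independent modulo constants. The generator is smooth in $\theta\in\T^k$, and its first two $\theta$-derivatives are bounded uniformly in $z$.
\end{Assumption}

The second assumption is the condition that turns out to characterize convergence.

\begin{Assumption}\label{A2}
There is a measure $\mu$ such that $\kappa(x)=\mu$ for all $x$, and $\supp\mu=\R^d$.
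\end{Assumption}

The third assumption is used only in Theorem~\ref{rich}. It allows data on a lower dimensional manifold.

\begin{Assumption}\label{A3}
There is a connected embedded submanifold $\Omega\subset\R^d$, without boundary and of dimension at least two, such that $p_d$ and $Tp_d$ have smooth positive densities with respect to its volume measure. Open sets are allowed.
\end{Assumption}

\subsection{Main Convergence Theorem}
\begin{theorem}\label{main}
For every data distribution and every penalty rule, the following are equivalent.
\begin{enumerate}
\item[(i)] The rule satisfies Assumption~\ref{A2}.
\item[(ii)] For every model satisfying Assumption~\ref{A1} there is $K<\infty$ such that, whenever $\tau\rho^2>K^2$, every trajectory of \eqref{ode} is bounded and all its limit points are equilibria.
\item[(iii)] Every model satisfying Assumption~\ref{A1} has an equilibrium for at least one pair $(\rho,\tau)$.
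\end{enumerate}
Suppose that they hold, and put
\[
r(\theta)=\E_{p_d}\phi-\E_{p_\theta}\phi,\quad R=-\nabla_\theta r,\quad
Q_{ij}=\E_\mu[\nabla\phi_i\cdot\nabla\phi_j],\quad S=(r^TQ^{-1}r)^{1/2}.
\]
Then one can take $K=\max_\theta\norm{Q^{-1}R(\theta)}$, and for $\tau\rho^2>K^2$ the following hold.
\begin{enumerate}
\item[(a)] Every trajectory reaches $\|(\dot\psi,\dot\theta)\|\le\epsilon$ within time $O(\epsilon^{-2})$. If $r$ is real analytic, it converges to a single equilibrium.
\item[(b)] Every strict local minimizer of $S$ gives a Lyapunov stable equilibrium. If $\psi(0)=0$, then $S(\theta(t))\le\sqrt2\,S(\theta(0))$ for all $t\ge0$.
\item[(c)] From each initial point, (ii) and (a) also hold for simultaneous and alternating gradient descent with a small enough step size.
\end{enumerate}
\end{theorem}

Here $S$ is the Sobolev discrepancy \cite{SOB} between $p_\theta$ and $p_d$ over the discriminator class. The Shift GAN with $c=0$ has a $2\pi$-periodic $r$ and $K^2=20/9$, so by Lemma~\ref{shift} the threshold $K^2$ is sharp for systems of this form.

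We sketch why dependence on the generator rules out (iii). Let $D_p$ be the optimal discriminator against $p$ for $\rho=1$. The force on the generator is the one-form $\alpha_p(v)=\ip{v}{D_p}$ on the space of distributions, because the best-response system is $\rho\dot\theta_i=\alpha_{p_\theta}(\partial_ip_\theta)$. We first compute $d\alpha$ and find a point where $\alpha\wedge d\alpha\ne0$. Near that point there is a closed loop along which $\alpha$ is strictly positive. A generator that parametrizes this loop is pushed around it forever.

The step from non-integrability to such loops is classical. It underlies Carath\'eodory's treatment of the second law of thermodynamics \cite{CAR} and Ville cycles in consumer theory \cite{HR}. What has to be proved here is that \emph{every} rule that uses the generator is non-integrable.

\subsection{Discriminators of Unlimited Capacity}
The counterexamples for Theorem~\ref{main} use at most two features, so one might hope that a stronger discriminator removes them. Under Assumption~\ref{A3}, let $\mathcal C$ be the class of all $C^1$ functions on $\R^d$ with $Q_{p_d}(D,D)<\infty$. We call $D\in\mathcal C$ \emph{$\delta$-optimal} for $p$ if
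\[
J_p(D)\ge\sup_{\mathcal C}J_p-\delta/\rho .
\]

Let $V\subset\mathcal C$ be a finite dimensional space on which $Q_{p_d}$ is positive definite. We call $V$ \emph{$\delta$-rich} for a generator if it contains a $\delta$-optimal function for every $p_\theta$. This property does not depend on $\rho$. For the generators below, every increasing sequence of such spaces with $Q_{p_d}$-dense union is eventually $\delta$-rich.

\begin{theorem}\label{rich}
Suppose that Assumption~\ref{A3} holds and that $\kappa$ is not constant on $\Omega$. Then there is a distribution $p^\dagger\ne p_d$ with the following property. For every $\epsilon>0$ there are $\delta>0$ and two smooth generators with $\theta\in\T$ such that, for every $\delta$-rich $V$ and all $\rho,\tau>0$, system \eqref{ode} behaves as follows.
\begin{enumerate}
\item[(a)] The first generator satisfies $\norm{p_\theta/p_d-1}_\infty<\epsilon$ for all $\theta$. There is no equilibrium, and $p_{\theta(t)}$ does not converge along any trajectory.
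\item[(b)] The second generator has exactly two equilibria. One satisfies $\norm{p_\theta/p_d-1}_\infty<\epsilon$ and is linearly unstable. The other has $p_\theta=p^\dagger$ and is exponentially stable.
\end{enumerate}
Moreover, in (a) there is $a_0>0$ such that every $\delta$-optimal discriminator, of any architecture, gives $\dot\theta\ge a_0/\rho$.
\end{theorem}

Note that $p^\dagger$ does not depend on $\epsilon$. The error at the only stable equilibrium therefore need not tend to zero with the best error in the model. By contrast, if $\kappa$ is constant on $\Omega$, then the best-response system of a generator supported in $\Omega$ is a gradient flow of the squared Sobolev discrepancy.

\subsection{Logistic and Relativistic Losses}
Now let the discriminator maximize, over all smooth functions,
\[
\iint\ell(D(y),D(x))\,p_d(dy)\,p_\theta(dx)-\frac\rho2\,\E_{\mu_\theta}\norm{\nabla D}^2
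\]
with $\mu_\theta$ as in \eqref{mix}. Let the generator increase $\iint g(D(y),D(x))\,p_d(dy)\,p_\theta(dx)$. With $F(t)=-\log(1+e^{-t})$, we consider the following cases.

\begin{center}
\begin{tabular}{llll}
\toprule
Loss & $\ell(s,t)$ & $g(s,t)$ & Range of $c$\\ \midrule
Wasserstein & $s-t$ & $t$ & $(0,1]$\\
Minimax logistic & $F(s)+F(-t)$ & $-F(-t)$ & $(0,1]$\\
Non-saturating logistic & $F(s)+F(-t)$ & $F(t)$ & $[0,1]$\\
Relativistic & $F(s-t)$ & $-F(s-t)$ or $F(t-s)$ & $(0,1]$\\ \bottomrule
\end{tabular}
\end{center}

The third row with $c=0$ is the adversarial objective of StyleGAN2. The fourth row with $c=\frac12$ is that of R3GAN.

\begin{theorem}\label{losses}
Let $p_d$ have a smooth positive density on a compact connected submanifold $\Omega\subset\R^d$ of positive dimension, without boundary. Fix $\rho>0$ and any case in the table.
\begin{enumerate}
\item[(a)] Let $q_0,q_1$ be any smooth positive probability densities on $\Omega$ other than $p_d$. There is a smooth generator with $\theta\in\T$, $p_0=q_0$ and $p_\pi=q_1$, whose best-response system converges to $\pi$ from every $\theta\ne0$.
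\item[(b)] Let $v$ be any smooth vector field on a closed ball in $\R^k$, and let $\epsilon>0$. There is a smooth generator on this ball, with $\theta\mapsto p_\theta$ injective and $\norm{p_\theta/p_d-1}_\infty<\epsilon$, whose best-response system is exactly $\dot\theta=\eta^2v(\theta)$ for a constant $\eta>0$.
\end{enumerate}
\end{theorem}

In (a), $q_0$ may be arbitrarily close to the data and $q_1$ almost concentrated at one point. It follows that a continuous function of the generated density that never increases under best-response training, whatever the generator, is constant. Part (b) gives attracting limit cycles and the Lorenz attractor, among other examples.

\section{Results for Specific Penalty Measures}\label{examples}
The table applies Theorem~\ref{main} to the five measures of \cite{KPH}, to $R_1+R_2$, and to a noisy data measure of the kind used in DRAGAN \cite{DRAGAN}. The penalty is zero-centered in every row. Here $x_d\sim p_d$, $s\sim U(0,1)$ and $\xi\sim\mathcal N(0,I)$, while the anchor $x_0$ and the noise level $\sigma>0$ are fixed.

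\begin{center}
\begin{tabular}{lll}
\toprule
Measure & Penalty point & Converges for every model\\ \midrule
$p_d$ & $x_d$ & if and only if $\supp p_d=\R^d$\\
$p_g$ & $x_g$ & no\\
$\frac12(p_d+p_g)$ & $x_d$ or $x_g$ & no\\
$\mu_{GP}$ & $sx_d+(1-s)x_g$ & no\\
$\mu_{mid}$ & $\frac12(x_d+x_g)$ & no\\
$\mu_{g,anc}$ & $sx_0+(1-s)x_g$ & no\\
noisy data & $x_d+\sigma\xi$ & yes\\ \bottomrule
\end{tabular}
\end{center}

The five negative entries hold for every $p_d$, because part of $\kappa(x)$ escapes to infinity with $x$. Suppose further that $p_d$ is a finite mixture of nondegenerate Gaussians and $d\ge2$. Then these five rules satisfy Assumption~\ref{A3}, with $\Omega=\R^d\setminus\{x_0\}$ for the anchor and $\Omega=\R^d$ otherwise. Hence Theorem~\ref{rich} applies to the usual 8 Gaussians and 25 Gaussians benchmarks.

\section{Conclusion}
Without realizability, penalty measures are no longer interchangeable. A convergence guarantee that covers all models exists exactly when the penalty measure has full support and ignores the generator. For smooth data and rules that use the generator, no choice of weight, learning rates or discriminator capacity restores it.

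The negative theorems are worst-case statements over generators, and they do not say that a given network fails on a given dataset. The positive theorem assumes a discriminator that is linear in its parameters, and it yields an equilibrium that need not be a global minimizer. Penalty measures that depend on $\psi$ or have variable mass are not classified here. It also remains open how strong the circulating part of the update is for the architectures used in practice.

\section*{Appendix A : Proofs for the Toy Examples}
\begin{proof}[Proof of Lemma~\ref{shift}]
Write $\psi=\psi_1+i\psi_2$, so that $D=\re(\bar\psi e^{ix})$. Put $a=\E_{p_\theta}e^{ix}$ and $b=\E_{\mu_\theta}e^{2ix}$. Then $\E_{\mu_\theta}(D')^2=\frac12|\psi|^2-\frac12\re(\bar\psi^2b)$ and $\partial_\theta a=ia$. Hence
\[
\dot\psi=-\tau\left(a+\tfrac\rho2(\psi-b\bar\psi)\right),\qquad\dot\theta=\re(i\bar\psi a).
\]
For $|b|<1$, the equation $\dot\psi=0$ has a unique solution, and it gives
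\begin{equation}\label{bisp}
\psi=-\frac2\rho\,\frac{a+b\bar a}{1-|b|^2},\qquad
\dot\theta=\frac2\rho\,\frac{\im(\bar ba^2)}{1-|b|^2}.
\end{equation}
Here $a=\frac{2+i}3e^{i\theta}$ and $b=\frac c3e^{2i\theta}$, so $\im(\bar ba^2)=4c/27$. This proves the first claim.

For $c=0$, take $\theta=\omega t$ and $\psi=-\tau a/(i\omega+\tau\rho/2)$. The equation for $\psi$ holds. The equation for $\theta$ becomes $\omega=\tau|a|^2\omega/(\omega^2+\tau^2\rho^2/4)$. It has a real root $\omega\neq0$ exactly when $\tau\rho^2<4|a|^2=20/9$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{affine}]
Write $\zeta=x_1+ix_2=|\zeta|e^{i\varphi}$, and let $\E$ denote expectation under $p_d$. Bounded functions are dense in $L^2(p_d)$, so they project onto every finite dimensional subspace. Choose a bounded $h$ whose projection on the polynomials of degree at most $N+1$ is $\re\zeta^3+\im\zeta^6$.

A homogeneous harmonic polynomial $H$ of degree $j$ is orthogonal to all polynomials of lower degree, and $\E[\nabla H\cdot\nabla q]=j\E[Hq]$. Therefore $p=(1+\epsilon h)p_d$ is a probability density with mean zero and covariance $I$. Also, $\Phi=\frac13\re\zeta^3+\frac16\im\zeta^6$ satisfies $\E[hq]=\E[\nabla\Phi\cdot\nabla q]$ for $\deg q\le N$.

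Suppose that there is an equilibrium. The generator equations are
\[
\E_p[\nabla D(Az+b)]=0,\qquad \E_p[\nabla D(Az+b)z^T]=0 .
\]
They imply $\E_{p_\theta}[\nabla D\cdot\nabla q]=0$ for $\deg q\le2$. The discriminator equations then give $\E_{p_\theta}q=\E q$ for these $q$, so $b=0$ and $A$ is orthogonal. Replacing $D$ by $\rho D\circ A$, we obtain $\E_p[\partial_\varphi D]=0$ and
\begin{equation}\label{gal}
\E[(1+\epsilon h)\nabla D\cdot\nabla q]=-\epsilon\,\E[\nabla\Phi\cdot\nabla q]\qquad(\deg q\le N).
\end{equation}

Thus $D=-\epsilon\Phi+O(\epsilon^2)$ modulo constants. We now use the rotation invariance of $p_d$, and then \eqref{gal} with $q=\partial_\varphi\Phi$, for which the right-hand side vanishes:
\begin{align*}
\E_p[\partial_\varphi D]&=\epsilon\,\E[\nabla\Phi\cdot\nabla\partial_\varphi D]
=-\epsilon\,\E[\nabla D\cdot\nabla\partial_\varphi\Phi]\\
&=\epsilon^2\,\E[h\nabla D\cdot\nabla\partial_\varphi\Phi]
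=-\tfrac12\epsilon^3\,\E[h\,\partial_\varphi|\nabla\Phi|^2]+O(\epsilon^4).
\end{align*}
Since $|\nabla\Phi|^2=|\zeta^2-i\zeta^5|^2$, we have $\partial_\varphi|\nabla\Phi|^2=6|\zeta|^4\re\zeta^3$, a polynomial of degree $7\le N+1$. So $\E_p[\partial_\varphi D]=-\frac32\epsilon^3\E|\zeta|^{10}+O(\epsilon^4)\ne0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{hard}]
The discriminator's objective splits over the coordinates. In coordinate $j$ we have $a=\frac14e^{i\theta_j}$ and $b=-\frac{ic}8v_j(\theta)e^{2i\theta_j}$. By \eqref{bisp}, the best-response system is
\[
\dot\theta_j=\frac{c\,v_j(\theta)}{\rho\,(64-c^2v_j(\theta)^2)} .
\]
This identifies the equilibria.

Since $|b|\le\frac18$, the distance of $\psi_j$ from its optimal value is at most a constant times $|\dot\psi_j|$. Hence $\|(\dot\psi,\dot\theta)\|_\infty\le\epsilon$ implies $\norm{B(\theta)-\theta}_\infty\le C\epsilon$, where $C$ depends only on $c,\rho,\tau$. Each query can be answered with one evaluation of $B$. By \cite{HPV}, there are constants $L,\epsilon_0$ such that finding $\theta$ with $\norm{B(\theta)-\theta}_\infty\le\epsilon_0$ for all $L$-Lipschitz $B$ takes $2^{\Omega(k)}$ evaluations. Take $\epsilon=\epsilon_0/C$.
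\end{proof}

\section*{Appendix B : Lemmas on the Generator's Force}
Let $\Omega\subset\R^d$ be a connected embedded submanifold without boundary, and let $\bar p$ be a smooth positive probability density on it. Define
\[
U=\Big\{u\in C_c^\infty(\Omega):\int u=0\Big\},\qquad
\mathcal P=\{\bar p+u:\ u\in U,\ \bar p+u>0\}.
\]
A \emph{slice} is a set $\mathcal P\cap(\bar p+E)$ with $E\subset U$ finite dimensional. It is open and convex in $\bar p+E$. Because $\Omega$ is connected, every $u\in U$ equals $-\dv j$ for a smooth compactly supported vector field $j$.

\begin{lemma}\label{moser}
Every smooth family $p_\theta$ in a slice is the law of $G(z;\theta)$, $z\sim\bar p$, for a smooth $G$ that equals $z$ outside a fixed compact set.
\end{lemma}
\begin{proof}
We use Moser's construction \cite{MOS}. Write $p_\theta-\bar p=u_\theta=-\dv j_\theta$, with $j_\theta$ linear in $u_\theta\in E$. The densities $\bar p+su_\theta$, $0\le s\le1$, solve the continuity equation with velocity $j_\theta/(\bar p+su_\theta)$. Let $G(\cdot;\theta)$ be the time-one map of this velocity.
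\end{proof}

Let $\alpha_p:U\to\R$ be a one-form on $\mathcal P$ that is smooth on slices. Write
\begin{gather*}
d\alpha(u,v)=\partial_u\alpha(v)-\partial_v\alpha(u),\\
(\alpha\wedge d\alpha)(w,u,v)=\alpha(w)d\alpha(u,v)+\alpha(u)d\alpha(v,w)+\alpha(v)d\alpha(w,u).
\end{gather*}
We call $p$ \emph{non-integrable} if $(\alpha\wedge d\alpha)_p\ne0$. Equivalently, $\alpha_p\ne0$ and $d\alpha_p$ is nonzero on $\ker\alpha_p$. We call a path $\gamma$ \emph{positive} if $\alpha_\gamma(\gamma')$ is bounded below by a positive constant.

\begin{lemma}\label{chow}
Let $\Gamma$ be a compact connected subset of a slice that consists of non-integrable points. In a suitable larger slice, every neighborhood of $\Gamma$ contains a smooth positive path from any given point of $\Gamma$ to any other, and a smooth positive loop.
\end{lemma}
\begin{proof}
By compactness, we can enlarge the slice so that the restriction of $\alpha\wedge d\alpha$ is nonzero at every point of $\Gamma$. It is then nonzero on any small connected neighborhood $M$ of $\Gamma$. For vector fields $X,Y$ in $\ker\alpha$ we have $\alpha([X,Y])=-d\alpha(X,Y)$. So these fields and their brackets span every tangent space of $M$. By the Chow--Rashevskii theorem \cite{CHOW}, any two points of $M$ are joined by finitely many integral curves of smooth fields in $\ker\alpha$.

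Fix $q_0,q_1\in M$, possibly equal, and a smooth field $Z$ with $\alpha(Z)=1$. For small $s>0$, put $q'=q_1-sZ(q_1)$. The segment to $q_1$ from any point close enough to $q'$ is positive. Join $q_0$ to $q'$ by integral curves of fields $X_1,\dots,X_m$ in $\ker\alpha$, and replace each $X_i$ by $X_i+\eta Z$. For small $\eta>0$ this gives a positive path that ends close to $q'$. Adding the segment gives a piecewise smooth positive path $\gamma$ from $q_0$ to $q_1$.

It remains to smooth $\gamma$. Let $\gamma_n$ be its Bernstein polynomials, which have the same endpoints, or its Fej\'er means in the case of a loop. Then $\gamma_n\to\gamma$ uniformly, and $\gamma_n'(s)=\int\gamma'(t)\,k_n(s,dt)$ for probability kernels that concentrate at $t=s$ uniformly in $s$. Therefore
\[
\alpha_{\gamma_n(s)}(\gamma_n'(s))=\int\alpha_{\gamma(t)}(\gamma'(t))\,k_n(s,dt)+o(1)
\]
uniformly, and $\gamma_n$ is positive for large $n$.
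\end{proof}

We now compute $\alpha$ for the SGP $\mu$-WGAN. Let $\mathcal H$ be the Hilbert space obtained by completing a linear class of discriminators under $Q_{\bar p}$, and suppose that each $u\in U$ is a bounded functional on $\mathcal H$. Since $|u|\le C\bar p$ implies $|Tu|\le CT\bar p$, each $Q_u$ is a bounded form on $\mathcal H$. In the same way, each $Q_p$ with $p\in\mathcal P$ is an equivalent inner product. Define $\Phi_u^p\in\mathcal H$ by $Q_p(\Phi^p_u,h)=\ip uh$, and put
\[
\Phi_u=\Phi_u^{\bar p},\qquad D_p=\Phi^p_{\bar p-p},\qquad\alpha_p(v)=\ip v{D_p}.
\]
These objects are smooth on slices. If $p_d-\bar p$ vanishes on the class, then $J_p$ is maximized by $D_p/\rho$.

\begin{lemma}\label{curl}
Suppose that $u,v,w\in U$ satisfy
\begin{equation}\label{triple}
\ip u{\Phi_w}=\ip v{\Phi_w}=0,\qquad
\Delta_0:=Q_u(\Phi_v,\Phi_w)-Q_v(\Phi_u,\Phi_w)\ne0 .
\end{equation}
Then $\bar p+tw$ is non-integrable for all small $t>0$.
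\end{lemma}
\begin{proof}
Differentiating $Q_p(D_p,h)=\ip{\bar p-p}h$ in the direction $u$ gives
\[
Q_p(\partial_uD_p,h)=-\ip uh-Q_u(D_p,h).
\]
Take $h=\Phi_v^p$. The term $\ip u{\Phi_v^p}$ is symmetric in $u$ and $v$, so
\[
d\alpha_p(u,v)=Q_v(D_p,\Phi_u^p)-Q_u(D_p,\Phi_v^p).
\]
At $p=\bar p+tw$ we have $D_p=-t\Phi_w+O(t^2)$. Hence $\alpha(u)$ and $\alpha(v)$ are $O(t^2)$, every component of $d\alpha$ is $O(t)$, and $d\alpha(u,v)=t\Delta_0+O(t^2)$. Consequently
\[
(\alpha\wedge d\alpha)(w,u,v)=-t^2\,Q_{\bar p}(\Phi_w,\Phi_w)\,\Delta_0+O(t^3),
\]
and $\Phi_w\ne0$ because $\Delta_0\ne0$.
\end{proof}

\section*{Appendix C : Proof of the Main Convergence Theorem}
\paragraph{(i) implies (ii) and (a)--(c).}
Full support and the independence of the features make $Q$ positive definite. Put $e=r-\rho Q\psi$. The vector field of \eqref{ode} is $X=(\dot\psi,\dot\theta)=(\tau e,R^T\psi)$. The function
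\[
\mathcal E=\tfrac12r^TQ^{-1}r+\tfrac12e^TQ^{-1}e
\]
is $C^2$ and has compact sublevel sets. We have $\dot r=-R\dot\theta$, $\dot e=-R\dot\theta-\tau\rho Qe$ and $Q^{-1}r=\rho\psi+Q^{-1}e$. Therefore
\[
\dot{\mathcal E}=-\rho\|\dot\theta\|^2-2e^TQ^{-1}R\dot\theta-\tau\rho\norm e^2
\le-\rho\|\dot\theta\|^2+2K\norm e\|\dot\theta\|-\tau\rho\norm e^2 .
\]
If $\tau\rho^2>K^2$, this is at most $-c_0\norm X^2$ for some $c_0>0$. LaSalle's principle gives (ii), and $\int_0^\infty\norm X^2dt\le\mathcal E(0)/c_0$ gives the time bound in (a).

Next, $\nabla_\psi\mathcal E=-\rho e$ and $\nabla_\theta\mathcal E=-\rho\dot\theta-2R^TQ^{-1}e$. So $\norm{\nabla\mathcal E}\le C\norm X$, and $\dot{\mathcal E}\le-c_1\norm{\nabla\mathcal E}\norm X$. For analytic $\mathcal E$, a bounded trajectory that satisfies this inequality, and along which $\mathcal E$ decreases strictly unless it is at rest, converges to one point. This is the theorem of \L ojasiewicz, in the continuous and discrete forms of \cite{AMA}. It proves (a).

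A strict local minimizer of $S$, together with $e=0$, is a strict local minimizer of $\mathcal E$ and hence a stable equilibrium. If $\psi(0)=0$, then $\frac12S(\theta(t))^2\le\mathcal E(0)=S(\theta(0))^2$. This proves (b).

On a sublevel set, one simultaneous or alternating step of size $\eta$ moves the point by $\eta X+O(\eta^2\norm X)$. For small $\eta$ it lowers $\mathcal E$ by at least $\frac12c_0\eta\norm X^2$. The preceding arguments then give (c).

\paragraph{(ii) implies (iii).} A bounded trajectory has a limit point.

\paragraph{(iii) implies (i).}
Suppose first that $\kappa\equiv\mu$ and $\supp\mu\ne\R^d$. Take one nonzero feature $\phi\in C_c^\infty$ supported outside $\supp\mu$. Take a constant generator $G\equiv y$ with $\phi(y)\ne\E_{p_d}\phi$. Then $\dot\psi$ is a nonzero constant, and (iii) fails.

Now suppose that $\kappa$ is not constant. We apply Appendix B with $\Omega=\R^d$ and $\bar p=\mathcal N(0,I)$. For some bounded continuous $f$, the continuous function $x\mapsto\int f\,d\kappa(x)$ is not constant. So there is $u\in U$ with $Tu\ne0$. Since $Tu$ has total mass zero, there are $\chi_1,\chi_2\in C_c^\infty$ with
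\[
\int\chi_1^2\,d(Tu)>0>\int\chi_2^2\,d(Tu).
\]

Let $W\subset C_c^\infty$ be the common kernel of $u$ and $p_d-\bar p$, and fix a complement of $W$, which has dimension at most two. Both functionals are bounded on $\chi_i\cos Nx_1$ and $\chi_i\sin Nx_1$, uniformly in $N$. Subtracting bounded elements of the complement, we turn these two functions into $f_N,g_N\in W$ with
\[
Q_u(f_N,f_N)+Q_u(g_N,g_N)=N^2\int\chi_i^2\,d(Tu)+O(N).
\]
Hence there are $\phi_1,\phi_2\in W$ with $Q_u(\phi_1,\phi_1)>0>Q_u(\phi_2,\phi_2)$. We take these as the features and let $\mathcal H$ be their span.

On the plane $\mathcal H$ the form $Q_u$ is indefinite, and so it is nondegenerate. Since $|Tu|\le CT\bar p$, a null vector of $Q_{\bar p}$ lies in the kernel of $Q_u$. Thus $Q_{\bar p}$ is positive definite. As $Q_u$ is not a multiple of $Q_{\bar p}$, there are $h_1,h_2\in\mathcal H$ with
\[
Q_{\bar p}(h_1,h_2)=0\ne Q_u(h_1,h_2).
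\]
No nonzero element of $\mathcal H$ is constant, so $v\mapsto\Phi_v$ maps $U$ onto $\mathcal H$. Choose $v,w$ with $\Phi_v=h_1$ and $\Phi_w=h_2$. Because $u$ vanishes on $\mathcal H$, we have $\Phi_u=0$, and \eqref{triple} holds.

Lemmas~\ref{curl} and~\ref{chow} give a smooth positive loop $(p_\theta)_{\theta\in\T}$. By Lemma~\ref{moser}, it comes from a generator that satisfies Assumption~\ref{A1}. If $\dot\psi=0$, then $D=D_{p_\theta}/\rho$, and so $\dot\theta=\alpha_{p_\theta}(\partial_\theta p_\theta)/\rho>0$. There is no equilibrium for any $\rho,\tau$. \qed

\section*{Appendix D : Proof of Theorem~\ref{rich}}
Take $\bar p=p_d$, write $\mu_0=Tp_d$, and let $\mathcal H$ be the completion of $\mathcal C$. We regard its elements as gradient fields in $L^2(\mu_0;\R^d)$. If $u=-\dv j$, then $\ip uD=\int j\cdot\nabla D$. So each $u\in U$ is bounded on $\mathcal H$, and Appendix B applies.

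We extend each $f\in C_c^\infty(\Omega)$ to $\R^d$ with zero normal derivative along $\Omega$. Its ambient and intrinsic gradients then agree on $\Omega$. Put $\mathcal Lf=-\dv(\mu_0\nabla f)\in U$. Integration by parts gives $\Phi_{\mathcal Lf}=f$.

\begin{lemma}[Rigidity]\label{rigid}
If no triple satisfies \eqref{triple}, then $\kappa$ is constant on $\Omega$.
\end{lemma}
\begin{proof}
\emph{Step 1: a differential identity.} For $u,v\in U$, define a functional on $C_c^\infty(\Omega)$ by
\[
[u,v](h)=Q_u(\Phi_v,h)-Q_v(\Phi_u,h).
\]
Taking $w=\mathcal Lh$ in the hypothesis shows that $[u,v]$ vanishes on the common kernel of $u$ and $v$. Hence $[u,v]\in\operatorname{span}(u,v)$.

For fixed $u\ne0$, the linear map $v\mapsto[u,v]$ acts on $U/\R u$ and has every nonzero vector as an eigenvector. It is therefore multiplication by a scalar $\lambda(u)$. Set $\lambda(0)=0$. By antisymmetry, $[u,v]=\lambda(u)v-\lambda(v)u$.

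Let $\beta_u$ be the density of $Tu-\lambda(u)\mu_0$. It is locally bounded because $|Tu|\le C\mu_0$. Since $\ip vh=Q_{p_d}(\Phi_v,h)$, the last identity reads
\begin{equation}\label{key}
\dv(\beta_u\nabla\Phi_v)=\dv(\beta_v\nabla\Phi_u)\qquad(u,v\in U)
\end{equation}
in the sense of distributions on $\Omega$. Only the tangential parts of the fields enter.

\emph{Step 2: each $\beta_u$ is constant.} Every point has a neighborhood with harmonic coordinates $x^1,\dots,x^m$, where $m=\dim\Omega$ \cite{DK}. For open $\Omega$ these are the usual coordinates. Let $B$ be a small coordinate ball. Choose $g_i\in C_c^\infty(\Omega)$ equal to $x^i$ on $B$, and write $\beta_i=\beta_{\mathcal Lg_i}$. Let $\omega^1,\dots,\omega^m$ be the one-forms dual to the frame $\nabla x^1,\dots,\nabla x^m$. Since $\Delta x^i=0$, equation \eqref{key} with $v=\mathcal Lg_i$ gives
\begin{equation}\label{dbeta}
d\beta_u=\sum_i\dv(\beta_i\nabla\Phi_u)\,\omega^i\qquad\text{on }B .
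\end{equation}

Take $u=\mathcal Lf$, where $f=\exp(\sum_i\xi_ix^i)$ on $B$. Apply $d$ to \eqref{dbeta} and divide by $f$. The left side vanishes. The right side is a polynomial in $\xi\in\R^m$ with distributional coefficients, and its cubic part is
\[
|\xi|^2\;\xi\wedge\sum_i\beta_i\omega^i,\qquad\text{where }\xi=\sum_i\xi_i\,dx^i
\]
and $|\xi|$ is the Riemannian norm. So $\xi\wedge\sum_i\beta_i\omega^i=0$ for every $\xi$. Because $m\ge2$, all $\beta_i$ vanish on $B$. Now \eqref{dbeta} gives $d\beta_u=0$ on $B$ for every $u\in U$. Since $\Omega$ is connected, $\beta_u$ is constant.

\emph{Step 3: the constants are zero.} We have $\beta_1=0$ on $B$, and hence on $\Omega$. So \eqref{key} gives $\beta_u\Delta g_1=0$. The function $g_1$ is nonconstant and compactly supported, so it is not harmonic on $\Omega$. Thus $\beta_u=0$, that is, $Tu=\lambda(u)\mu_0$. Comparing total masses gives $Tu=0$ for every $u\in U$. By weak continuity, $\kappa$ is constant on $\Omega$.
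\end{proof}

\begin{proof}[Proof of Theorem~\ref{rich}]
By Lemmas~\ref{rigid} and~\ref{curl}, there are $w\in U$ and $t_0>0$ such that $p_d+tw$ is non-integrable for $0<t\le t_0$. Set $p^\dagger=p_d+t_0w$. Given $\epsilon$, choose $t\in(0,t_0)$ with $t\norm{w/p_d}_\infty<\epsilon$. Lemma~\ref{chow} gives a positive loop arbitrarily close to $p_d+tw$. It also gives a positive path from $p_d+tw$ to $p^\dagger$.

Let $\gamma$ be either curve, and write $\norm\cdot_p$ for the norm of $Q_p$. Completing the square gives
\[
\sup_{\mathcal C}J_p-J_p(D)=\frac1{2\rho}\norm{\rho D-D_p}_p^2 .
\]
If $D$ is $\delta$-optimal for $p=\gamma(s)$, it follows that
\begin{equation}\label{push}
\rho\ip{\gamma'(s)}D\ge\alpha_p(\gamma'(s))-\sqrt{2\delta}\,\|\Phi^p_{\gamma'(s)}\|_p\ge a_0>0
\end{equation}
for small $\delta$, uniformly in $s$. The maximizer of $J_p$ over a $\delta$-rich space is $\delta$-optimal. Also, the set of all $D_{\gamma(s)}$ is compact in $\mathcal H$, which justifies the remark on dense unions before the theorem.

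(a) Let $p_\theta$ run through the loop, using Lemma~\ref{moser}. Then \eqref{push} proves the last claim of the theorem and excludes equilibria. Suppose that $p_{\theta(t)}$ converges weakly. The loop is an immersion of a circle, so its fibers are finite, and $\theta(t)$ converges to some $\theta^*$. The equation for $\psi$ is affine, and its coefficients converge to those of an exponentially stable system. So $\psi(t)$ converges to the maximizer at $\theta^*$. By \eqref{push}, $\dot\theta$ then has a positive limit, a contradiction.

(b) Let $\gamma:[0,1]\to\mathcal P$ be the path, and set $p_\theta=\gamma(s)$ with $s=(1-\cos\theta)/2$. Then
\[
\dot\theta=\tfrac12\sin\theta\,\ip{\gamma'(s)}D .
\]
When $\dot\psi=0$, the last factor is positive by \eqref{push}. So there are exactly two equilibria, at $\theta=0$ and $\theta=\pi$. At both we have $ds/d\theta=0$, and the Jacobian is block diagonal. The discriminator block is $-\tau\rho\,Q_{p_\theta}|_V$, which is negative definite. The generator block is $\frac12\cos\theta\,\ip{\gamma'(s)}D$, which is positive at $0$ and negative at $\pi$.
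\end{proof}

\section*{Appendix E : Proof of Theorem~\ref{losses}}
Take $\bar p=p_d$. Now $\mathcal P$ consists of all smooth positive probability densities on $\Omega$. Write $\mu=(1-c)p_d+cp$. Normal derivatives of $D$ affect only the penalty, so they vanish at the optimum, and we work on $\Omega$. In every row of the table, $\ell$ is smooth, concave and Lipschitz, with $\ell_s>0>\ell_t$, and $g_t>0$.

\paragraph{Step 1: the optimal discriminator.}
If $\ell$ depends only on $s-t$, we normalize $\int D=0$. In the logistic cases we have $\ell(s,s)\le-|s|$. In both situations the Poincar\'e inequality shows that the objective is coercive on $H^1$. It is also strictly concave. Its maximizer $D=D_p$ satisfies, for all $h$,
\begin{equation}\label{EL}
\rho\int\nabla D\cdot\nabla h\,d\mu=\iint[\ell_s\,h(y)+\ell_t\,h(x)]\,p_d(dy)\,p(dx),
\end{equation}
where the derivatives of $\ell$ are evaluated at $(D(y),D(x))$. This is an elliptic equation with bounded right-hand side, and bootstrapping shows that $D_p$ is smooth.

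Let $\mathcal A$ be minus the Hessian of the objective. It is the sum of $-\rho\dv(\mu\nabla\cdot)$, a multiplication operator, and an operator with smooth kernel. It is self-adjoint and positive, apart from the constants in the normalized cases. By the implicit function theorem in H\"older spaces, $p\mapsto D_p$ is smooth on slices.

Let $p\ne p_d$. Then $D_p$ is not constant, since otherwise \eqref{EL} would make $p$ proportional to $p_d$. The best-response system is $\dot\theta_i=\alpha_{p_\theta}(\partial_ip_\theta)$, where now
\[
\alpha_p(v)=\ip v{W_p},\qquad W_p(x)=\int g(D_p(y),D_p(x))\,p_d(dy).
\]
The function $W_p$ is a strictly increasing function of $D_p$, so $\alpha_p\ne0$.

\paragraph{Step 2: $d\alpha_p$ has infinite rank for every $p\ne p_d$.}
Define the smooth positive functions $a(x)=-\int\ell_t\,p_d(dy)$ and $b(x)=\int g_t\,p_d(dy)$. Differentiating \eqref{EL} and $W_p$ in the direction $u$ gives
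\[
\mathcal A\,\partial_uD=\rho c\dv(u\nabla D)-au+K_1u,\qquad
\partial_uW=b\,\partial_uD+K_2\,\partial_uD,
\]
where $K_1$ and $K_2$ have smooth kernels.

We use the symbol calculus on a closed manifold \cite{SHU}. The inverse $\mathcal A^{-1}$, taken to be zero on $\ker\mathcal A$, is a self-adjoint pseudodifferential operator with principal symbol $(\rho\mu|\xi|^2)^{-1}$. Hence $\partial_uW=Nu$, where, up to an operator with smooth kernel,
\[
Nu=b\,\mathcal A^{-1}\big(\rho c\dv(u\nabla D)-au\big).
\]
It follows that $d\alpha_p(u,v)=\ip v{(N-N^*)u}$.

If $c>0$, the principal symbol of $N$ is purely imaginary. So $N-N^*$ has the principal symbol
\[
2ic\,b\,\frac{\xi\cdot\nabla D}{\mu|\xi|^2}
\]
of order $-1$.

If $c=0$, the loss is the non-saturating one, and $b/a=F'(D)/F'(-D)=e^{-D}$. Up to a smooth kernel, $N-N^*=a\,[\mathcal A^{-1},e^{-D}]\,a$. This has the principal symbol
\[
2i\,a^2\,\frac{\xi\cdot\nabla e^{-D}}{\rho\mu|\xi|^4}
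\]
of order $-3$.

In both cases the symbol is not identically zero, because $D$ is not constant. A pseudodifferential operator of finite rank has a smooth kernel and hence zero symbol. So $N-N^*$ has infinite rank. The rank of $d\alpha_p$ remains infinite on $\ker\alpha_p\subset U$, which has codimension two in $C^\infty(\Omega)$. In particular, every $p\ne p_d$ is non-integrable.

\paragraph{Step 3: proof of (a).}
Join $q_0$ to $q_1$ by a polygonal line in $\mathcal P$ that avoids $p_d$. Lemma~\ref{chow} gives a smooth positive path $\gamma:[0,1]\to\mathcal P$ from $q_0$ to $q_1$. Set $p_\theta=\gamma((1-\cos\theta)/2)$ and apply Lemma~\ref{moser}. In the best-response system, $\dot\theta$ is $\sin\theta$ times a positive continuous function. So every $\theta\ne0$ flows to $\pi$.

\paragraph{Step 4: proof of (b).}
Choose $p\ne p_d$ with $\norm{p/p_d-1}_\infty<\epsilon$. By Step 2, $\ker\alpha_p$ contains a $2k$-dimensional subspace on which $d\alpha_p$ is nondegenerate. Add one vector outside $\ker\alpha_p$. On the resulting $(2k+1)$-dimensional affine space through $p$, we have $\alpha\wedge(d\alpha)^k\ne0$ at $p$.

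By Darboux's theorem \cite{GEI}, there are local coordinates $(x,y,z)\in\R^k\times\R^k\times\R$, centered at $p$, in which $\alpha=dz+\sum_iy_i\,dx_i$. For small $\eta>0$, let $p_\theta$ be the density with coordinates $(\eta\theta,\eta v(\theta),0)$. This family is injective and stays within $\epsilon$ of $p_d$. By Lemma~\ref{moser}, it comes from a smooth generator. Finally, $\alpha_{p_\theta}(\partial_ip_\theta)=\eta^2v_i(\theta)$, as required. \qed

\end{document}
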